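# A Square-Root Law between Excess Risk and Membership Inference Vulnerability for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The vulnerability of fine-tuned classifiers to membership inference attacks (MIAs) has been observed to fall as a power of the dataset size. We determine when such a law can be achieved for an arbitrary learner. Suppose that a learner reaches excess cross-entropy $L$ from $m$ examples and that unlabeled public inputs are available. We give a polynomial-time black-box procedure that uses a nearly linear number of private examples, nearly preserves the risk, and limits the advantage of every attack to $O(\sqrt{L+1/m})$. A scaling law $n^{-\alpha}$ for the excess risk thus yields a power law $n^{-\alpha/2}$ for vulnerability, whatever the model size. The square root is optimal. The law extends to every fixed quantile of individual vulnerability, but it can fail for the most vulnerable points and when there are no public inputs.

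## 1 Introduction

Membership inference attacks (MIAs; Shokri et al., 2017; Carlini et al., 2022) test whether a record was used to train a model. Differential privacy (DP; Dwork et al., 2006) limits their success for every record and every dataset. In the usual MIA setting the attacker knows the data distribution but not the dataset, and one may hope that more data gives protection at no cost in accuracy.

Tobaben et al. (2025) found such an effect in deep transfer learning. The attacker's advantage falls roughly as $S^{-1/2}$, where $S$ is the number of examples per class. They proved this for a classifier built from Gaussian class means, and observed a slower decrease for the most vulnerable points. They left open what happens for other distributions and for large networks trained from scratch, and what role pre-training data plays.

Accuracy alone cannot bound the vulnerability of an unmodified learner, which might hide its training set in the low-order digits of its predictions. We therefore ask how much vulnerability is *necessary* to match the accuracy of a given learner. With unlabeled public inputs, the answer is governed by one number, the learner's excess cross-entropy $L$ at sample size $m$. We construct a mostly synthetic training set on which the same learner does almost equally well, and against which every attack satisfies

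$$\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}=O\big(\sqrt{L+1/m}\big). \tag{1}$$

We assume nothing about the architecture, the optimizer or the distribution. The learner need not work at any other sample size or on any other distribution.

Ordinary distillation does not give this guarantee. A set of $m$ labels drawn from a teacher is at Kullback–Leibler divergence $mL$ from real labels. This is usually large, so the learner may fail on them. We instead choose synthetic examples one at a time and test each candidate by completing the training set with real examples. Fresh real examples for every test would cost a polynomial factor in data and lose the exponent. Our main technical result is that one shrinking pool of $3m$ examples suffices for all the tests.

**Related work** Vulnerability has been computed or bounded for means (Tobaben et al., 2025), for discrete data (Aubinais et al., 2023) and for linear models (Dorseuil et al., 2026). Farokhi and Kaafar (2020) bound it by mutual information. Bounds of this kind need structure in the learner or the data to become small.

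Shejwalkar and Houmansadr (2021) proposed distillation on unlabeled data as a defense, and Jagielski et al. (2023) showed that students still leak membership. PATE (Papernot et al., 2017) is black-box and satisfies DP, but its accuracy guarantees require many teachers that mostly agree (Bassily et al., 2018). Other general methods for DP learning with public inputs enumerate labelings (Alon et al., 2019; Hopkins et al., 2022) or use an optimization oracle for a learnable class (Block et al., 2024). These give a stronger kind of privacy than (1), under stronger assumptions or at a higher cost. For an arbitrary learner, we know of no earlier efficient method that preserves the scaling exponent and makes the advantage decay as a power of the sample size.

Fingerprinting gives lower bounds on tracing (Dwork et al., 2015; Voitovych et al., 2025). Feldman et al. (2026) give tight bounds on memorization for several estimation problems. Our lower bounds apply the fingerprinting method, and the new part of the law is the matching upper bound for all learners.

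The upper bound also builds on known ideas. Etesami et al. (2020) steer a black-box function through random completions, with unlimited samples from the true distribution. Keeping one real point among fresh proposals comes from conditional importance sampling (Andrieu et al., 2010). We analyze that step with the contrastive bound of van den Oord et al. (2018). Our use of two independent teachers is related to the agreement test of Feldman et al. (2026).

**List of contributions**

1. *A square-root law for every learner:* We prove (1) for a polynomial-time procedure (Theorem 2). Every scaling law for the excess risk gives a power law for vulnerability with half the exponent (Corollary 4).
2. *The optimal individual vulnerability:* With $n$ private examples, the best achievable mean advantage on the most vulnerable fraction $q$ of the population has order $\frac mn\min\{1,\sqrt{L/q}\}$. This holds up to constants when the output is judged in squared Hellinger distance, and up to a logarithm in cross-entropy (Corollary 5 and Theorem 6).
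3. *The need for public inputs:* Without them there are tasks on which every comparably accurate method has a TPR of order at least $m/n$ at an arbitrarily small FPR (Theorem 7).

## 2 Background

**Notation** There are $C\ge2$ classes. The private dataset $\mathcal D=(Z_1,\dots,Z_n)$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times[C]$, with input marginal $P_X$ and label probabilities $p(y|x)$. Public inputs are drawn independently from a distribution $G$, and $\Delta=\mathrm{KL}(P_X\|G)$ measures their mismatch. Logarithms are natural and all spaces are standard Borel.

**Learners and risk** A model is a conditional distribution $W(y|x)$. We use the excess cross-entropy and the squared Hellinger distance,

$$\mathcal E(W)=\mathbb E_P\log\frac{p(y|x)}{W(y|x)},\qquad \mathcal H(W,W')=\mathbb E_{P_X}\sum_y\Big(\sqrt{W(y|x)}-\sqrt{W'(y|x)}\Big)^2 .$$

The Hellinger risk $\mathcal H(W)=\mathcal H(p,W)$ is at most $\mathcal E(W)$. A learner $\mathcal A$ is any randomized map from sequences of examples to models. It may contain a pre-trained backbone and hyperparameter tuning. Its learning curve is $L_m=\mathbb E\,\mathcal E(\mathcal A(Z_1,\dots,Z_m))$.

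**Measuring MIA vulnerability** Let $V$ be everything that the attacker sees. An attack $\phi(V,z)\in[0,1]$ is the probability of declaring $z$ a member. It may depend on $P$ and on the training procedure, and it may use unlimited computation. This includes LiRA (Carlini et al., 2022) with any number of shadow models, as well as white-box attacks. For $J$ uniform on $[n]$ and an independent $Z_0\sim P$, set

$$\mathrm{TPR}=\mathbb E\,\phi(V,Z_J),\qquad \mathrm{FPR}=\mathbb E\,\phi(V,Z_0).$$

The advantage is $\mathrm{TPR}-\mathrm{FPR}$. A bound $\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le\gamma$ limits it to $2\gamma\sqrt{\mathrm{FPR}}+\gamma^2$, so such a bound is strongest at low FPR.

**Measuring individual vulnerability** Let $\mathrm{adv}(z)$ be the total variation distance between the law of $V$ given $Z_J=z$ and the law of $V$. This is the best advantage against the target $z$. Its mean over the most vulnerable fraction $q\in(0,1]$ is

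$$\mathrm{Adv}_q=\sup\Big\{\tfrac1q\,\mathbb E_P[w(Z)\,\mathrm{adv}(Z)]\;:\;0\le w\le1,\ \mathbb E_Pw(Z)=q\Big\}.$$

This quantity is nonincreasing in $q$. The average case is $q=1$, and the worst case is $q\to0$.

## 3 Theoretical analysis

We first show how to replace real examples by synthetic ones while controlling an arbitrary objective. We then apply this to learning and derive the average and individual power laws.

### 3.1 Steering a synthetic dataset

Let $Q$ be a proposal distribution on examples. It may also produce *void* points, which have probability zero under $P$. Let $f(s;\xi)$ be an objective on sequences $s$ of $m$ non-void examples, where $\xi$ is auxiliary randomness. Suppose its values lie in an interval of length $R>0$, and write $F(s)=\mathbb E_\xi f(s;\xi)$.

The *steering procedure* takes a pool $Z_1,\dots,Z_{3m}$ drawn i.i.d. from $P$ and starts with the empty sequence $s_0$. Round $k=1,\dots,m$ has four steps.

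1. Put $j=3(m-k)$ and shrink the pool to $U_k=(Z_1,\dots,Z_j)$.
2. Form $2m$ candidates. The real candidate is $z_0=Z_{j+1}$. The synthetic candidates $z_1,\dots,z_{2m-1}$ are fresh draws from $Q$. Discard $Z_{j+2}$ and $Z_{j+3}$.
3. For non-void $z$, define $g(z)=\mathbb E_uF(s_{k-1},z,u)$. Here $u$ is a uniformly random ordered selection of $m-k$ entries of $U_k$, without replacement. Estimate $g(z_i)$ by the average $\hat g_i$ of $M=\lceil2m^2R^2\log(4m)\rceil$ evaluations of $f$ with independent $(u,\xi)$. For void points put $g=\hat g=+\infty$.
4. Draw $i_k$ from $\pi_k(i)\propto e^{-\hat g_i}$, and append $z_{i_k}$ to $s_{k-1}$ to get $s_k$.

The *steering cost* measures how far the choices are from uniform:

$$c=\sum_{k=1}^m\mathbb E\,\mathrm{KL}(\pi_k\|\mathrm{Unif}).$$

**Lemma 1 (Steering inequality).** *If $\mathrm{KL}(P\|Q)<\infty$, then*

$$\mathbb EF(s_m)+\frac c2\le\mathbb EF(Z_1,\dots,Z_m)+m\,\mathrm{KL}(P\|Q)+1 .$$

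*Proof.* See Appendix A.2. ∎

The difficulty is that $s_{k-1}$ has been fitted to the pool on which it is tested. The proof shows that the resulting error is at most the information held about one pool example. Removing three examples from the pool removes at least three times that much information. Over all rounds, this limits the error to $c/2$.

### 3.2 Average-case MIA vulnerability

Fix $m\ge3$ and put $\Lambda=\log(C(m+1))$, so that $\Lambda\ge2$. Let $\widetilde{\mathcal A}$ be $\mathcal A$ followed by the smoothing $W\mapsto(mW+1/C)/(m+1)$. *Steered distillation* works as follows.

1. Train two teachers $W_1,W_2$ by running $\mathcal A$ independently on two disjoint blocks of $m$ private examples. Use $3m$ further examples as the pool. The remaining $n_v=n-5m$ examples form a validation set $\mathcal D_v$.
2. To sample from $Q$, draw a public input $x$ and give it label $y$ with probability $\sqrt{W_1(y|x)W_2(y|x)}$. These numbers sum to at most one. With the remaining probability, give it a void label.
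3. Run the steering procedure with one of the two objectives below, and train on $s_m$.

In the *cross-entropy version*, choose $\delta\in(0,1]$ and let

$$f(s;\xi)=-\frac{3m}{\delta n_v}\sum_{(x,y)\in\mathcal D_v}\log\widetilde{\mathcal A}(s;\xi)(y|x),$$

where $\xi$ is the learner's seed. The output is $W=\widetilde{\mathcal A}(s_m)$.

In the *Hellinger version*, $\xi$ consists of a seed and a fresh public input $x$, and

$$f(s;\xi)=\frac m4\sum_y\Big(\sqrt{W_1(y|x)}-\sqrt{\mathcal A(s;\xi)(y|x)}\Big)^2 .$$

The output is $W=\mathcal A(s_m)$.

The attacker sees $W$, all public inputs, and the entire training set $s_m$. The teachers are not released. The procedure does not need to know $L_m$ or $\Delta$.

**Theorem 2 (Square-root law).** *Let $\mathcal A$ be any learner and $P$ any distribution. Put $L=L_m$ and $d=1+m(L+\Delta)$.*

*(a) If $n\ge40m\Lambda/\delta^2$, the cross-entropy version satisfies, for every attack,*

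$$\mathbb E\,\mathcal E(W)\le(1+\delta)\Big(L+\frac1m\Big)+\frac{\delta\Delta}2,\qquad\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le10\sqrt{\frac d{\delta n}} .$$

*(b) If $n=5m$ and $G=P_X$, the Hellinger version satisfies, for every attack,*

$$\mathbb E\,\mathcal H(W)\le18L+\frac8m,\qquad\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le3\sqrt{L+\frac1m}.$$

*The numbers of calls to $\mathcal A$, model evaluations, public inputs and other operations are polynomial in $n$ and $C$.*

*Proof.* See Appendix A.5. ∎

The quantity $d$ takes the place of the number of parameters. It can be much smaller than the description length of any accurate model. For example, noiseless parities of $k$ uniform bits need $\Omega(k)$ bits to describe, while Gaussian elimination has $d=O(1)$ at $m=2k$.

**Remark 3.** The attacker may also know part of the dataset. Suppose it is given all records outside a fixed set of $t$ positions, and the target position is uniform on that set. Then both vulnerability bounds hold after multiplication by $\sqrt{n/t}$, by Lemma A1.

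**Corollary 4 (Scaling laws give power laws).** *Suppose that $G=P_X$ and $L_k\le ak^{-\alpha}$ for all $k\ge1$, where $0<\alpha\le1$. For all sufficiently large $n$, steered distillation achieves*

$$\mathbb E\,\mathcal E(W)=O\Big((1+a)\Big(\frac{\log(Cn)}n\Big)^{\alpha}\Big),\qquad\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le10\sqrt{1+a}\;n^{-\alpha/2}.$$

*Proof.* Apply Theorem 2(a) with $\delta=1$ and $m=\lfloor n/(40\log(Cn))\rfloor$. Then $d\le(1+a)n^{1-\alpha}$. ∎

Consider a linear head on $h$ features with the parametric rate $L_k=O(hC/k)$. With $n=CS$, the bound is $O(\sqrt{h/S})$. The number of classes cancels, and we recover the dependence on $S$ found by Tobaben et al. (2025).

### 3.3 Individual MIA vulnerability

**Corollary 5.** *If every attack satisfies $\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le\gamma$, then $\mathrm{Adv}_q\le2\gamma/\sqrt q$. In particular, let $G=P_X$ and $n\ge5m$. Running the Hellinger version on $5m$ of the $n$ examples gives, for all $q$,*

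$$\mathrm{Adv}_q\le\frac{5m}n\min\Big\{1,\;6\sqrt{\frac{L_m+1/m}q}\Big\}.$$

*Proof.* Given $w$, use the optimal test for each target $z$, multiplied by $w(z)$. This attack has advantage $\mathbb E[w(Z)\,\mathrm{adv}(Z)]$, and both of its rates are at most $q$. Its advantage is therefore at most $\gamma(\sqrt{\mathrm{TPR}}+\sqrt{\mathrm{FPR}})\le2\gamma\sqrt q$.

Unused examples are independent of $V$. Using only $5m$ of the $n$ positions thus multiplies $\mathrm{adv}(z)$ by $5m/n$. ∎

Every fixed quantile of individual vulnerability therefore follows the power law of Corollary 4.

## 4 Lower bounds

In this section $C=2$, $K\ge1$ and $1/m\le L\le1/(640K)$. A method with $n$ private examples is *accurate* on a family of distributions if its expected Hellinger risk is at most $KL$ on each member. Expected excess cross-entropy at most $KL$ is sufficient for this. The method may be designed for the family and may use unlimited computation. The attacks below need only the model's predictions.

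### 4.1 Training with public inputs

**Theorem 6 (The law is optimal).** *For each $q\in(0,1]$ there are a family with a common, known input marginal and a learner with $L_m\le L$ on that family, such that every accurate method has, on some member,*

$$\mathrm{Adv}_q\ge\frac{10^{-6}}K\cdot\frac mn\min\Big\{1,\sqrt{\frac Lq}\Big\}.$$

*Proof.* See Appendix B.2. ∎

For fixed $K\ge26$ and $n\ge5m$, this matches Corollary 5 up to a constant factor. For cross-entropy and $n\ge40m\Lambda$, applying Theorem 2(a) with $\delta=1$ to $\lceil40m\Lambda\rceil$ examples matches it up to a factor $O(\Lambda)$.

When $n$ is proportional to $m$, the average advantage falls as $\sqrt L$, while a fraction of order $L$ of the population can retain constant advantage. A gap between quantiles and maximum, like the one observed by Tobaben et al. (2025), is thus unavoidable in general.

### 4.2 Training from scratch

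**Theorem 7 (No such law without public inputs).** *For all $n$ and $\varphi>0$ there are a family and a learner with $L_m\le L$ on that family, such that every accurate method using only the private examples admits, on some member, an attack with*

$$\mathrm{FPR}\le\varphi,\qquad\mathrm{TPR}\ge\frac{10^{-6}}K\cdot\frac mn .$$

*Proof.* See Appendix B.3. ∎

Training on $m$ of the $n$ examples always limits the advantage to $m/n$. Without public inputs, this is optimal in general, however small $L$ is.

## 5 Discussion

The exponent $1/2$ of the class-mean model is the case $\alpha=1$ of a general relation between learning and membership inference. With public inputs, an excess-risk exponent $\alpha$ yields a vulnerability exponent $\alpha/2$. Gaussian features, light tails and a small number of parameters are not needed. Public data matters because it spares the learner from taking information out of the private inputs. Theorem 2(a) accounts for imperfect public data through $\Delta$.

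**Broader impact** The results separate leakage that accuracy requires from leakage that can be removed. The part that remains may fall on rare subgroups, so a low average vulnerability should not be reported as protection for everyone.

**Limitations** The guarantee applies to the learner after its training set has been replaced. It is not DP. On average $O(d/\delta)$ real examples may remain in $s_m$, and our TPR bound counts them as fully exposed. Excess risk is measured against the Bayes predictor, so it includes approximation error. The procedure makes $\widetilde O(m^6/\delta^2)$ training runs and is not practical as stated. The hard families depend on the sample sizes, so they rule out better uniform guarantees but not faster decay on a particular dataset.

# Supplementary Material

## A Details of Section 3

### A.1 Standard inequalities

We use the chain rule, convexity and data processing for KL divergence, together with three standard facts:

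$$\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\psi, \tag{A1}$$

$$I(X;Y\mid T)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Y,T)\,\|\,\nu_T\big), \tag{A2}$$

$$\sum_{i=1}^t\mathrm{KL}(\mu_i\|P)\le\mathrm{KL}(\mu\|P^t). \tag{A3}$$

In (A2), $\nu_T$ is any probability measure that depends only on $T$. In (A3), the $\mu_i$ are the marginals of $\mu$.

### A.2 Proof of Lemma 1

Let $U_0$ be the whole pool. Let $T_k$ consist of all candidates, real and synthetic, and all selected indices in rounds $1,\dots,k$. It determines $s_k$. It does not include the randomness used to compute the estimates.

Rounds $1,\dots,k$ access the entries of $U_k$ only through uniformly random selections from pools that contain $U_k$. Hence

$$\text{the law of }(T_k,U_k)\text{ is invariant under permutations of }U_k. \tag{A4}$$

With $j=3(m-k)$, define

$$v_k=\mathbb EF(s_k,Z_1,\dots,Z_{m-k}),\qquad c_k=\mathbb E\,\mathrm{KL}(\pi_k\|\mathrm{Unif}),$$

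$$B_k=I(T_k;U_k),\qquad e_k=I(Z_{j+1};T_{k-1},U_k).$$

**Step 1: information about the pool.** The chain rule and independence of the $Z_i$ give

$$B_{k-1}=I(T_{k-1};U_k)+\sum_{a=1}^3I(Z_{j+a};T_{k-1},Z_1,\dots,Z_{j+a-1}).$$

Each term of the sum is at least $I(Z_{j+a};T_{k-1},U_k)$. This equals $e_k$, by (A4) for $k-1$. Thus

$$I(T_{k-1};U_k)\le B_{k-1}-3e_k .$$

Next we add the variables of round $k$ to $T_{k-1}$ and track the information about $U_k$.

- The real candidate adds $I(Z_{j+1};U_k\mid T_{k-1})\le e_k$.
- The synthetic candidates add nothing, since they are fresh.
- The index adds at most $c_k$, by (A2) with the uniform distribution and by convexity.

It follows that $B_k\le B_{k-1}-2e_k+c_k$. Since $B_0=0$ and $c_k\le\log(2m)$, all these quantities are finite by induction. Summing over $k$ gives

$$\sum_ke_k\le c/2. \tag{A5}$$

**Step 2: change in the objective.** By (A4) for $k$ and for $k-1$, respectively,

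$$v_k=\mathbb E\,g(z_{i_k}),\qquad v_{k-1}=\mathbb E\,g(z_0).$$

The definition of $\pi_k$ gives the identity

$$\sum_i\pi_k(i)\hat g_i+\mathrm{KL}(\pi_k\|\mathrm{Unif})=-\log\Big(\frac1{2m}\sum_ie^{-\hat g_i}\Big),$$

in which void candidates contribute zero to both sums. Hoeffding's maximal inequality over the non-void candidates gives

$$\mathbb E\max_i|\hat g_i-g(z_i)|\le R\sqrt{\frac{\log(4m)}{2M}}\le\frac1{2m}.$$

Keep $\pi_k$ fixed and replace $\hat g_i$ by $g(z_i)$ on both sides of the identity. Each side changes by at most this maximum. Taking expectations,

$$v_k+c_k\le v_{k-1}+\mathbb E\log\rho+\frac1m,\qquad\text{where }\rho=\frac{e^{-g(z_0)}}{\frac1{2m}\sum_ie^{-g(z_i)}} .$$

Condition on $(T_{k-1},U_k)$, which fixes the function $g$. The candidates then have law $P_0\otimes Q^{2m-1}$, where $P_0$ is the conditional law of $Z_{j+1}$. Set $\rho=0$ when $z_0$ is void. Under $Q^{2m}$, symmetry gives $\mathbb E\rho\le1$. By (A1), the conditional mean of $\log\rho$ is therefore at most $\mathrm{KL}(P_0\|Q)$.

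The marginal law of $Z_{j+1}$ is $P$, so $\mathbb E\,\mathrm{KL}(P_0\|Q)=e_k+\mathrm{KL}(P\|Q)$. Hence

$$v_k+c_k\le v_{k-1}+e_k+\mathrm{KL}(P\|Q)+\frac1m .$$

Summing over $k$ and applying (A5) proves the lemma. ∎

### A.3 From steering cost to MIA vulnerability

From here on, $c$ is also averaged over the teachers and the validation set.

**Lemma A1.** *In steered distillation, $I(W;\mathcal D_v)\le c$. Moreover, fix $t$ positions of $\mathcal D$, let the target position be uniform on them, and give the attacker all other records. Then every attack satisfies*

$$\sqrt{\mathrm{TPR}}-\sqrt{\mathrm{FPR}}\le(1+\sqrt2)\sqrt{\frac{c+1}t}.$$

*Proof.* Let $\omega_a$ consist of the data and seed of teacher $a$, and put $\Omega=(\omega_1,\omega_2,U_0,\mathcal D_v)$. These four components are independent. Let $\zeta$ consist of the positions used in all random selections, all values of $\xi$, and the seed of the final training run. It is independent of $\Omega$.

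Let $\Gamma$ consist of $\zeta$, all synthetic candidates and all indices $i_k$. Define the reference law

$$\Gamma^\circ=\mathrm{law}(\zeta)\otimes(Q^{2m-1}\otimes\mathrm{Unif})^m,$$

which depends on $\Omega$ only through the teachers. The chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Gamma\mid\Omega)\,\|\,\Gamma^\circ\big)=c. \tag{A6}$$

The model $W$ is a function of $(\Gamma,U_0)$. Independence and (A2) yield

$$I(W;\mathcal D_v)\le I(\Gamma;\mathcal D_v\mid\omega_1,\omega_2,U_0)\le c .$$

**Step 1: the synthetic part.** Obtain $O$ from $\Gamma$ by erasing the labels of the unselected candidates, including whether those labels were void. All public inputs remain in $O$. Almost surely, $O$ contains no void label.

Let $\nu_a$ be the law that $O$ would have if the indices were uniform and the selected synthetic inputs were labeled by $W_a$. It depends only on $\omega_a$. The laws $\nu_1$, $\nu_2$ and the image of $\Gamma^\circ$ differ only in the probabilities of the selected labels. On outcomes without void labels, these probabilities are

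$$\prod_{k:\,i_k\ne0}W_1(y_k|x_k),\qquad\prod_{k:\,i_k\ne0}W_2(y_k|x_k),$$

and the geometric mean of these two products, where $(x_k,y_k)=z_{i_k}$. Data processing in (A6) therefore gives

$$\frac12\sum_{a=1}^2\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O\mid\Omega)\,\|\,\nu_a\big)\le c .$$

By (A2), $I(O;\Omega\mid\omega_1)+I(O;\Omega\mid\omega_2)\le2c$. Independence of the teachers gives $I(O;\omega_1)\le I(O;\omega_1\mid\omega_2)\le I(O;\Omega\mid\omega_2)$. Thus

$$I(O;\mathcal D)\le I(O;\omega_1)+I(O;\Omega\mid\omega_1)\le2c. \tag{A7}$$

**Step 2: the real part.** Call the real candidate of round $k$ *kept* if $i_k=0$. By (A1),

$$\pi_k(0)\le\mathrm{KL}(\pi_k\|\mathrm{Unif})+\log\Big(1+\frac{e-1}{2m}\Big).$$

The expected number of kept examples is therefore at most $c+1$.

**Step 3: the attack.** Let $V$ consist of $O$, the kept examples and the records given to the attacker. This determines everything that the attacker sees. Let $\mathcal D'$ consist of the records in the $t$ target positions, with each kept record replaced by a fresh draw from $P$.

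The pair $(V,\mathcal D')$ is obtained from $(O,\mathcal D)$ by a fixed randomized map, and $O$ determines which positions are kept. If $O$ and $\mathcal D$ were independent, this map would produce a law of the form $\mu\otimes P^t$. Data processing and (A7) give

$$\mathrm{KL}\big(\mathrm{law}(V,\mathcal D')\,\|\,\mathrm{law}(V)\otimes P^t\big)\le\mathrm{KL}\big(\mathrm{law}(V,\mathcal D')\,\|\,\mu\otimes P^t\big)\le2c .$$

Let $\mathrm{TPR}'$ be the mean of $\phi(V,\cdot)$ at a uniformly chosen entry of $\mathcal D'$. By (A3), data processing and convexity, the divergence between Bernoulli distributions with means $\mathrm{TPR}'$ and $\mathrm{FPR}$ is at most $2c/t$. KL divergence dominates squared Hellinger distance, so

$$\sqrt{\mathrm{TPR}'}\le\sqrt{\mathrm{FPR}}+\sqrt{2c/t}.$$

Step 2 gives $\mathrm{TPR}\le\mathrm{TPR}'+(c+1)/t$. Taking square roots finishes the proof. ∎

### A.4 An exponential moment bound

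The next estimate is of a type familiar from density estimation (Zhang, 2006). Put $\ell_W(x,y)=\log(p(y|x)/W(y|x))$.

**Lemma A2.** *If $W\ge e^{-\Lambda}$ everywhere, $\Lambda\ge2$ and $0\le t\le1$, then*

$$\mathbb E_Pe^{-t\ell_W}\le\exp\big(-t(1-t\Lambda)\,\mathcal E(W)\big).$$

*Proof.* Let $\psi(u)=e^{-u}-1+u$. Since $\mathbb E_Pe^{-\ell_W}\le1$, we have $\mathbb E_P\psi(\ell_W)\le\mathcal E(W)$.

For $u\le0$, the power series gives $\psi(tu)\le t^2\psi(u)$. For $u\ge0$, we have $\psi(tu)\le t^2u^2/2$ and $\psi(u)\ge u^2/(2+u)$. Hence $\psi(tu)\le t^2\Lambda\,\psi(u)$ for all $u\le\Lambda$. As $\ell_W\le\Lambda$,

$$\mathbb E_Pe^{-t\ell_W}=1-t\,\mathcal E(W)+\mathbb E_P\psi(t\ell_W)\le1-t(1-t\Lambda)\,\mathcal E(W).$$

The claim follows from $1+x\le e^x$. ∎

### A.5 Proof of Theorem 2

We may assume that $d<\infty$. Given the teachers,

$$\mathrm{KL}(P\|Q)=\Delta+\tfrac12\mathcal E(W_1)+\tfrac12\mathcal E(W_2),$$

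which has mean $L+\Delta$. Apply Lemma 1 conditionally on the teachers and the validation set, and then average. With $Z_1,\dots,Z_m$ taken from the pool,

$$\mathbb EF(s_m)+c/2\le\mathbb EF(Z_1,\dots,Z_m)+d. \tag{A8}$$

**Part (a).** Put $b=3m/\delta$ and $\lambda=b/n_v$. Since $\Lambda\ge2$, we have $n_v\ge36m\Lambda/\delta^2$. Thus $4\lambda\Lambda\le\delta/3$.

Adding to $f$ a term that depends only on $\mathcal D_v$ does not change the procedure. For the analysis we may therefore take

$$f(s;\xi)=\lambda\sum_{z\in\mathcal D_v}\ell_{\widetilde{\mathcal A}(s;\xi)}(z).$$

Smoothing makes all probabilities at least $e^{-\Lambda}$ and raises the cross-entropy by at most $1/m$. So we can take $R=b\Lambda$, and $\mathbb EF(Z_1,\dots,Z_m)\le b(L+1/m)$.

By Lemma A2 with $t=4\lambda$, the variable

$$\exp\Big(-4\lambda\sum_{z\in\mathcal D_v}\ell_W(z)+4b(1-\delta/3)\,\mathcal E(W)\Big)$$

has mean at most one when $W$ and $\mathcal D_v$ are independent. Apply (A1) to their actual joint law, using $I(W;\mathcal D_v)\le c$. This gives

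$$b(1-\delta/3)\,\mathbb E\,\mathcal E(W)\le\mathbb EF(s_m)+c/4 .$$

Together with (A8),

$$b(1-\delta/3)\,\mathbb E\,\mathcal E(W)+c/4\le b(L+1/m)+d .$$

Both terms on the left are nonnegative. Dropping the second gives

$$\mathbb E\,\mathcal E(W)\le\frac{(1+\delta/3)(L+1/m)+\delta\Delta/3}{1-\delta/3}\le(1+\delta)\Big(L+\frac1m\Big)+\frac{\delta\Delta}2 .$$

Dropping the first gives $c\le16d/\delta$, so $c+1\le17d/\delta$. Lemma A1 with $t=n$ gives the vulnerability bound, since $(1+\sqrt2)\sqrt{17}<10$.

**Part (b).** Here $R=m/2$ and $F(s)=\frac m4\,\mathbb E\,\mathcal H(W_1,\mathcal A(s))$, with the expectation over the seed. The square root of $\mathcal H$ satisfies the triangle inequality, so

$$\mathbb EF(Z_1,\dots,Z_m)\le\frac m4(2L+2L)=mL .$$

Inequality (A8) becomes

$$\frac m4\,\mathbb E\,\mathcal H(W_1,W)+\frac c2\le2mL+1 .$$

Thus $\mathbb E\,\mathcal H(W)\le2L+2(8L+4/m)=18L+8/m$ and $c+1\le4d$. Lemma A1 with $t=5m$ gives the vulnerability bound.

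**Running time.** Both versions make at most $2m^2M+3$ calls to $\mathcal A$, and $R\le3m\Lambda/\delta$. The remaining work consists of evaluating models on the validation or public inputs and sampling from explicit finite distributions. ∎

## B Details of Section 4

### B.1 A fingerprinting inequality

We use the score attack (Cai et al., 2023) with the usual van Trees prior (Gill and Levit, 1995). Let $\theta_1,\dots,\theta_N$ be independent, each with density $\tau^{-1}\cos^2(\pi\theta_j/(2\tau))$ on $[-\tau,\tau]$. Their joint density $\mu$ satisfies $\mathbb E\|\nabla\log\mu\|^2=N\pi^2/\tau^2$. In both families below, the density $p_\theta(z)$ is positive and smooth in $\theta$, and its score is square integrable.

**Lemma B1.** *Suppose an estimator $\hat\theta\in[-\tau,\tau]^N$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\le N\tau^2/40$ under this prior. Then*

$$\sum_{i=1}^n\mathbb E\big\langle\hat\theta-\theta,\nabla_\theta\log p_\theta(Z_i)\big\rangle\ge N/2 .$$

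*Proof.* The prior vanishes on the boundary. Integration by parts in each coordinate of $\theta$ gives

$$\mathbb E\Big\langle\hat\theta-\theta,\;\nabla\log\mu(\theta)+\sum_i\nabla_\theta\log p_\theta(Z_i)\Big\rangle=N .$$

By Cauchy–Schwarz, the prior term contributes at most $N\pi/\sqrt{40}<N/2$. ∎

### B.2 Proof of Theorem 6

First suppose that $q\ge640KL$. Put $N=\lfloor mL\rfloor\ge mL/2$ and $\tau=\sqrt{160KL/q}\le1/2$.

**The family.** Inputs $j=1,\dots,N$ have mass $q/N$ each, and input $0$ has mass $1-q$. Labels $y\in\{-1,1\}$ have probabilities $(1+y\theta_j)/2$, where $\theta\in[-\tau,\tau]^N$ and $\theta_0=0$.

**The learner.** It predicts $1/2$ at input $0$ and uses Laplace's rule elsewhere. At an input seen $k$ times, of which $k_y$ had label $y$, it predicts $(k_y+1)/(k+2)$. We use the elementary bound

$$\mathbb E\frac1{1+\mathrm{Bin}(k,r)}\le\frac1{(k+1)r}.$$

Given $k$, Jensen's inequality bounds the expected divergence at that input by

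$$\log\sum_yp(y|j)^2\,\mathbb E\frac{k+2}{k_y+1}\le\log\frac{k+2}{k+1}\le\frac1{k+1}.$$

Applying the same bound to $k\sim\mathrm{Bin}(m,q/N)$ gives $L_m\le N/(m+1)\le L$.

**The attack.** Let $W$ come from an accurate method, and let $\hat\theta_j$ be $2W(1|j)-1$ clipped to $[-\tau,\tau]$. Squared Hellinger distance is at least squared total variation distance, so

$$\mathcal H(W)\ge\frac q{4N}\|\hat\theta-\theta\|^2 .$$

Hence $\mathbb E\|\hat\theta-\theta\|^2\le4NKL/q=N\tau^2/40$, and Lemma B1 applies.

For $z=(j,y)$ with $j\ge1$, the inner product in that lemma is

$$A(z)=\frac{(\hat\theta_j-\theta_j)\,y}{1+y\theta_j}.$$

It is zero for $j=0$. It satisfies $|A|\le4\tau$ and has mean zero on a fresh example. Use the attack

$$\phi=\mathbf 1\{j\ge1\}\Big(\frac12+\frac{A(z)}{8\tau}\Big).$$

By Lemma B1, its advantage is at least $N/(16\tau n)$ for some $\theta$. It vanishes outside a set of mass $q$, so

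$$\mathrm{Adv}_q\ge\frac N{16\tau nq}\ge\frac1{405}\cdot\frac mn\sqrt{\frac L{Kq}} .$$

For $q<640KL$, use the family built for $640KL$. Monotonicity gives $\mathrm{Adv}_q\ge m/(405\sqrt{640}\,Kn)$. Both bounds imply the theorem. ∎

### B.3 Proof of Theorem 7

Put $\tau=\sqrt{160KL}\le1/2$ and $\sigma^2=3mL/4$. Let $N\ge\max\{8n,n(n+1)\}$.

**The family.** An input is a pair $(j,v)$, where $j$ is uniform on $[N]$ and $v\sim\mathcal N(\theta,\sigma^2I_N)$ is independent of $j$. The label probabilities are $(1+y\theta_j)/2$, with $\theta\in[-\tau,\tau]^N$.

**The learner.** It clips the sample mean of the vectors $v$ to $[-1/2,1/2]^N$, calls the result $\bar\theta$, and predicts $(1+y\bar\theta_j)/2$. Bounding KL divergence by $\chi^2$ divergence gives

$$L_m\le\frac4{3N}\,\mathbb E\|\bar\theta-\theta\|^2\le\frac{4\sigma^2}{3m}=L .$$

**An estimator from the model.** A model $W$ may depend on $v$, so we first extract an estimator that does not use the true parameter. Let $\mathcal H_\vartheta(W)$ be its Hellinger risk under the parameter $\vartheta$. Different values of $\vartheta$ can give nearly disjoint input distributions, so this risk alone need not identify the parameter. We therefore modify the family as follows: independently, with probability $1/2$, the vector $v$ in an input is replaced by a blank symbol. From here on we use the constants

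$$\tau=\sqrt{320KL}\le1/\sqrt2,\qquad\sigma^2=mL/8 .$$

In the modified family the learner averages the non-blank vectors and clips to $[-\tau,\tau]^N$. It takes $\bar\theta=0$ if there are none. Let $k\sim\mathrm{Bin}(m,1/2)$ be the number of non-blank vectors. Since $1-\bar\theta_j^2\ge1/2$, its risk is at most $2\sigma^2/k$ when $k\ge1$, and at most $1/2$ when $k=0$.

For $k\ge1$ we have $1/k\le1/(k+1)+3/((k+1)(k+2))$. The right side has mean at most $2/(m+1)+12/((m+1)(m+2))\le3/m$, because the assumptions on $L$ force $m\ge640$. Thus

$$L_m\le\frac{6\sigma^2}m+2^{-m-1}\le\frac{3L}4+\frac1{4m}\le L .$$

Now let $\hat\theta_j$ be $2W(1|j,\text{blank})-1$ clipped to $[-\tau,\tau]$. Blank inputs have total mass $1/2$, so $\mathcal H(W)\ge\|\hat\theta-\theta\|^2/(8N)$. An accurate method therefore has

$$\mathbb E\|\hat\theta-\theta\|^2\le8NKL=N\tau^2/40,$$

and Lemma B1 applies.

**The attack.** Define $A(z)=\langle\hat\theta-\theta,v-\theta\rangle/\sigma^2$ for non-blank inputs, and $A(z)=0$ for blank ones. This is the input part of the inner product in Lemma B1. The label part is at most $2\tau/(1-\tau)<5$ in absolute value. Taking also $N\ge20n$, we get

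$$\mathbb E\sum_iA(Z_i)\ge N/2-5n\ge N/4 .$$

Declare $z$ a member when $A(z)\ge N/(8n)$. Examples below this threshold contribute at most $N/8$ to the sum, so

$$\mathbb E\sum_iA(Z_i)\,\mathbf 1\{A(Z_i)\ge N/(8n)\}\ge N/8. \tag{B1}$$

Let $Y$ be the $n\times N$ standard Gaussian matrix with rows $(v_i-\theta)/\sigma$, taken before blanking. Since $N\ge n(n+1)$,

$$\mathbb E\|Y\|_{\mathrm{op}}^2\le N+\mathbb E\|YY^\top-NI\|_F\le N+\sqrt{Nn(n+1)}\le2N .$$

Also $\|\hat\theta-\theta\|^2\le4\tau^2N$ always. Hence $\mathbb E\sum_iA(Z_i)^2\le8\tau^2N^2/\sigma^2$. Cauchy–Schwarz in (B1) shows that, for some $\theta$,

$$n\cdot\mathrm{TPR}\ge\frac{\sigma^2}{512\,\tau^2}=\frac m{1310720\,K}.$$

Taking $N\ge4n(n+1)$ improves the bound on $\mathbb E\|Y\|_{\mathrm{op}}^2$ from $2N$ to $3N/2$. This multiplies the right side by $4/3$ and gives $n\cdot\mathrm{TPR}\ge10^{-6}m/K$.

Finally, for every $\theta$, a fresh example satisfies $\mathbb EA(Z_0)^2\le4\tau^2N/\sigma^2$. Markov's inequality gives

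$$\mathrm{FPR}\le\frac{256\,\tau^2n^2}{\sigma^2N},$$

which is at most $\varphi$ for sufficiently large $N$. ∎
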